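# A Coupon-Collector Lower Bound for Quasi-Random Restarts of the (1+1)-ES on Periodic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarting a local search is a standard way to find all optima of a multimodal function. Schoenauer, Teytaud and Teytaud proved that quasi-random restarts save a logarithmic factor over random restarts under a locality hypothesis. They applied this result to the (1+1)-ES with one-fifth rule (step-size factors $2$ and $2^{-1/4}$). We show that for this ES, run to convergence, the logarithmic saving does not exist.

Consider their grid of sphere functions in dimension $D$, with an unknown uniform shift, on a torus with an even number of optima per axis and $K$ optima in all. Random restarts need exactly $KH_K$ runs on average, where $H_K$ is the harmonic number. Every sequence of starting points and initial step-sizes chosen in advance needs on average at least $KH_K/(1+Ce^{-cD})$ runs, for absolute constants $C,c>0$. The lower bound extends to a class of separable periodic functions that contains their sine benchmark.

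For the grid in fixed dimension, we also determine the exact leading constant when the initial step-size is a fixed multiple of the grid spacing. Halton points attain it. Finally, capping the step-size by a suitable decreasing schedule restores $O(K)$ restarts with high probability.

## 1 Introduction

This paper concerns continuous black-box multimodal optimization, where the goal is to find every global optimum. If a function has $K$ optima with equal basins, random restarts behave like a coupon collector and need about $K\ln K$ runs. Avoiding this redundancy is a recurring aim in the design of restart strategies [8, 12].

Schoenauer, Teytaud and Teytaud [10] proposed quasi-random starting points together with decreasing initial step-sizes. Their analysis assumes *locality*: a run started close enough to an optimum, with a small enough step-size, returns that optimum. If "close enough" uniformly means "within $\epsilon$", they show that Halton points need $O(\epsilon^{-D})$ restarts, whereas random points can need $\Omega(\epsilon^{-D}\log(1/\epsilon))$. Their extremal example is a grid of sphere functions. They then assert that the analysis applies to the (1+1) Evolution Strategy (ES) with one-fifth rule, which their algorithm uses.

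Much is known about single runs of this ES. It converges linearly on the sphere [1, 5] and approaches critical points under weak assumptions [4, 13]. Rudolph [9] showed that a rule of this kind can remain trapped at a local optimum with positive probability. Gissler [3] recently studied linear convergence of evolution strategies to local minima, and reports convergence probabilities close to one from nearby starts with small step-sizes. To our knowledge, no earlier work bounds the number of restarts of this ES from below for arbitrary starting points.

We prove such a bound, on a shifted and periodic version of the example of [10]. It rests on two facts.

- The ES is not local. From almost every starting point, the probability of missing any given optimum has a positive lower bound that does not depend on the initial step-size (Proposition 1).
- In high dimension the ES forgets the basin in which it starts. From a typical starting point, even the most likely optimum is reached with exponentially small probability (Proposition 2).

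Consequently, on this example, no restart sequence chosen in advance beats random restarts by more than a factor $1+Ce^{-cD}$, however many optima there are. The conditional theorems of [10] are not in question. Their hypothesis fails for this ES, and so does the $O(\epsilon^{-D})$ conclusion.

Several tools come from earlier work. The drift estimates for the step-size are of a standard kind [1, 4]. Counting the possible outcomes of comparisons is the method of Teytaud and Gelly [11]. Our symmetry argument is a form of reflection coupling [6], and we use negative association of occupancy numbers [2].

Section 2 fixes the setting and Section 3 proves the lower bound. Section 4 gives matching upper bounds and a modification of the ES that recovers the logarithmic saving.

## 2 Mathematical Background

**Notations.** The norm is Euclidean, and $N$ is a standard Gaussian vector in $\mathbb R^D$. We write $H_K=\sum_{k\le K}1/k$ and $h(p)=-\ln(1-p)$. Since $(1+\ell)e^{-\ell}\le1$,
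$$h(p)\le p\,(1+h(p)).\tag{1}$$
Lengths are measured in units of the grid spacing. The unit cube of [10] thus becomes a cube of side $m=1/\epsilon$.

**Fitness functions.** A *profile* is an even, 1-periodic function $\varphi$, minimal exactly at the integers, together with a 1-periodic Borel function $\varphi'$ such that:

- (P1) $\varphi(t+u)\le\varphi(t)+\varphi'(t)u+u^2$ for all $t,u$;
- (P2) $|\varphi'|$ is 2-Lipschitz and $\int_0^1(\ln|\varphi'|)^4<\infty$.

We minimize $f(x)=\sum_{j=1}^D\varphi(x_j)$, whose optima form $\mathbb Z^D$. Two examples come from [10], up to changes of coordinates and of fitness scale.

- The **grid function** has $\varphi(t)=\operatorname{dist}(t,\mathbb Z)^2$. It is a sphere function on each Voronoi cell of $\mathbb Z^D$.
- The **sine function** has $\varphi(t)=a(1-\cos^6\pi t)$, with $a>0$ small enough that $|\varphi''|\le2$.

Put $g(x)=(\varphi'(x_j))_j$ and $G(x)=\|g(x)\|$. Property (P1) gives $\varphi'(0)=0$ and, on taking $u=\pm1$, also $|\varphi'|\le1$. Hence $G$ is 2-Lipschitz, $G\le\sqrt D$, and $G(x)\le2\operatorname{dist}(x,\mathbb Z^D)$. The last bound is an equality for the grid function.

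By (P1), $\varphi(t)-t^2$ is concave. So $\varphi$ is continuous and has derivative $\varphi'\neq0$ almost everywhere. The level sets of $\varphi$, and therefore those of $f$, have measure zero.

Below, $C,c>0$ depend only on the profile and may change from line to line. Constants $C_D,c_D>0$ may also depend on $D$.

**The (1+1)-ES.** From the state $(y_t,\sigma_t)$, draw $y'=y_t+\sigma_tN$ with a fresh $N$, and set
$$(y_{t+1},\sigma_{t+1})=\begin{cases}(y',\,2\sigma_t)&\text{if }f(y')<f(y_t)\quad\text{(success)},\\(y_t,\,2^{-1/4}\sigma_t)&\text{otherwise.}\end{cases}$$
This is the inner loop of [10, Algorithm 1]. We read the assignment $y=y'$ in the failure branch of that listing as a misprint.

The law of a run started at $(x,\sigma)$ is $\mathbb P_{x,\sigma}$. Its *outcome* is $Z=\lim y_t$ if this limit exists and lies in $\mathbb Z^D$. Otherwise the run has no outcome, and all events of the form $Z=z$ or $Z\equiv z$ are false.

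**Quasi-random points.** We use Halton sequences in the first $D$ prime bases, scaled to $[0,m)^D$ with $m\geq 2$. They may be scrambled by digit permutations fixing $0$, as in [10].

Given $0<\zeta\le1$, cut each axis into equal intervals. Their number is the least power of that axis's base that makes their length at most $\zeta$. The Chinese remainder theorem gives the following standard fact [7].

**(H)** This partition has $n_0$ congruent boxes, with $m^D\le n_0\le C_D(m/\zeta)^D$. Any $n_0$ consecutive points of the sequence put one point in each box.

## 3 Theoretical Analysis of Arbitrary Restart Sequences

**Definitions.**

(i) Let $m\ge2$ be even and $K=m^D$. The objective is $f(\cdot-\theta)$ on the torus $(\mathbb R/m\mathbb Z)^D$, where the **shift** $\theta$ is uniform in $[0,1)^D$. It has $K$ optima. Without a shift, one could simply start at the optima.

(ii) A **restart sequence** is a sequence $S=(X_i,s_i)_{i\ge1}$ of starting points and positive initial step-sizes. It may be random and may depend on $m$, $D$ and $\varphi$. It must be independent of $\theta$ and of the mutations.

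(iii) Given $S$ and $\theta$, the runs are independent. Run $i$ **finds** $\theta+z$ if its outcome, under $\mathbb P_{X_i-\theta,s_i}$, is congruent to $z$ modulo $m$. We denote by $T$ the number of runs needed to find all $K$ optima.

(iv) The **predictability** of a state is
$$\mu(x,\sigma)=\max_{b\in\{0,1\}^D}\mathbb P_{x,\sigma}(Z\equiv b \bmod 2).$$

The predictability is 1-periodic in $x$. Since $m$ is even, it bounds the probability of finding any given optimum. In Sections 3.1 and 3.2, congruences are modulo 2.

### 3.1 Small initial step-sizes do not make the ES local

Set $\kappa=1/160$.

**Lemma 1 (Small step-sizes grow).** *If $\sigma_t\le\kappa G(y_t)/D$, the next step succeeds with conditional probability at least $0.4$. Hence, conditionally on the past,*
$$\mathbb E[\sigma_{t+1}]\ge1.3\,\sigma_t,\qquad \mathbb E[1/\sigma_{t+1}]\le0.92/\sigma_t .$$

**Proof:** By (P1), the step succeeds if $\langle g(y_t),N\rangle<-G(y_t)/8$ and $\|N\|^2\le20D$. The first event has probability at least $0.45$. The second fails with probability at most $0.05$, by Markov's inequality. The two expectations follow from the update rule. □

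**Lemma 2 (Warm-up).** *Let $0<r\le G(x)/4$ and $0<\lambda\le\kappa G(x)/(2D)$. For a run started at $(x,\sigma)$, let $\tau$ be the first $t\ge0$ with $\sigma_t\ge\lambda$ or $\|y_t-x\|>r$. Then $\tau$ is almost surely finite, and*
$$\mathbb P_{x,\sigma}(\|y_\tau-x\|>r)\le7\lambda\sqrt D/r .$$

**Proof:** We may assume $\sigma<\lambda$. For $t<\tau$ we have $G(y_t)\ge G(x)/2$, so Lemma 1 applies. Therefore
$$\mathbb P(\tau>t)\le\lambda\,\mathbb E[1/\sigma_t;\ \tau>t]\le0.92^t\lambda/\sigma,$$
and $\tau$ is finite.

Since $\sigma_{t\wedge\tau}\le2\lambda$, summing the drift of $\sigma_t$ gives $0.3\,\mathbb E\sum_{t<\tau}\sigma_t\le2\lambda$. The expected length of the path up to time $\tau$ is thus at most $7\lambda\sqrt D$. Markov's inequality concludes the proof. □

The walls between cells lie at half-integers. Write $\delta(t)=\operatorname{dist}(t,\mathbb Z+\frac12)$.

**Lemma 3 (Reflection).** *Fix $\sigma>0$ and $b\in\{0,1\}^D$, and put $\psi(u)=\mathbb P_{u,\sigma}(Z\equiv b)$. Let $U=x+\sqrt v\,N$ with $v>0$.*

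1. *We have*
$$\mathbb E\,\psi(U)\le\prod_{j=1}^D\min\Big\{1,\ \frac12+\frac{\delta(x_j)}{\sqrt{2\pi v}}\Big\}.$$
2. *If $v\ge1$, then $U \bmod 2$ has density at least $4^{-D}$. Moreover, for every $a$,*
$$\mathbb E[\psi(U);\ f(U)<a]\le(3/4)^D\,\mathbb P(f(U)<a).$$

**Proof:** Write $u_j=k_j\pm\bar u_j$, where $k_j$ is a nearest integer and $\bar u_j\in[0,\frac12]$. The isometry $t\mapsto(k_j\pm t_j)_j$ preserves $f$ and maps $\bar u$ to $u$. It adds $k$ to the parity vector of every lattice point. Hence
$$f(u)=f(\bar u),\qquad \psi(u)=\mathbb P_{\bar u,\sigma}(Z\equiv b-k).$$
For fixed $\bar u$, these probabilities sum to at most 1 over the $2^D$ parities of $k$.

For $u=U$, the pairs $(\bar u_j,\,k_j\bmod2)$ are independent. Let $q_j(t,e)$ be their densities on $[0,\frac12]\times\{0,1\}$. Then
$$\mathbb E[\psi(U);\ f(U)<a]\le\int_{\{t\in[0,1/2]^D:\ f(t)<a\}}\ \prod_j\max_{e}q_j(t_j,e)\,dt.\tag{2}$$

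For part 1, take $a=\infty$. The $j$th factor integrates to
$$\tfrac12+\tfrac12\int_0^{1/2}|q_j(t,0)-q_j(t,1)|\,dt .$$
Reflecting $x_j$ in its nearest wall exchanges $q_j(\cdot,0)$ and $q_j(\cdot,1)$. The last integral is therefore the total variation distance between the laws of the pair before and after this reflection. It is at most the distance between two Gaussians of variance $v$ whose means differ by $2\delta(x_j)$. That distance is at most $\min\{1,2\delta(x_j)/\sqrt{2\pi v}\}$.

For part 2, the density of $U_j\bmod2$ at $u$ is
$$\tfrac12+\sum_{l\ge1}e^{-\pi^2l^2v/2}\cos\big(\pi l(u-x_j)\big)\in[\tfrac14,\tfrac34].$$
Each $q_j(t,e)$ is a sum of two such values, so $\max_eq_j(t,e)\le\frac34(q_j(t,0)+q_j(t,1))$. Insert this in (2). □

**Proposition 1 (Failure of locality).** *If $G(x)>0$, then for every $\sigma>0$,*
$$1-\mu(x,\sigma)\ge\exp\Big(-CD\ln^2\frac{320D}{G(x)}\Big).$$

**Proof:** Apply Lemma 2 with $r=G(x)/4$ and $\lambda=G(x)/(320D)$. With probability at least $1/2$, the run reaches a state $(y,\sigma')$ with $\sigma'\ge\lambda$ and $G(y)\ge G(x)/2\ge2\lambda$. Fix such a state.

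Let $B$ be the open ball of radius $\lambda$ centred at $y-\lambda g(y)/G(y)$. For $u\in B$,
$$\|u-y\|^2<-\frac{2\lambda}{G(y)}\langle g(y),u-y\rangle\le-\langle g(y),u-y\rangle .$$
By (P1), $f<f(y)$ on $B$.

Let $k\ge0$ be least with $2^k\sigma'\ge1$, so that $k\le1+\log_2(1/\lambda)$. The next $k+1$ steps all succeed if the first $k$ offspring lie in $B$, the last lies in $B+2\mathbb Z^D$, and their fitness values decrease.

On this event, each of the first $k$ moves has length at most $2\lambda$ and step-size in $[\lambda,1)$. Its density is at least $e^{-2}(2\pi)^{-D/2}\ge20^{-D}$. The last move has density at least $4^{-D}$ modulo 2.

Level sets are null, so the tuples in $B^{k+1}$ with decreasing fitness have volume $|B|^{k+1}/(k+1)!$. Also $|B|\ge(\lambda/\sqrt D)^D$ and $1/\lambda\ge320\sqrt D$, which give $20^{-D}|B|\ge\lambda^{2D}$. The probability of $k+1$ consecutive successes is thus at least $\lambda^{2D(k+1)}/(k+1)!$.

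The last success uses a step-size of at least 1. By part 2 of Lemma 3, conditionally on these successes, any given event $Z\equiv b$ fails with probability at least $1/4$. Hence
$$1-\mu(x,\sigma)\ge\frac{\lambda^{2D(k+1)}}{8\,(k+1)!},$$
which gives the claim. □

### 3.2 The ES forgets its initial basin

In $\beta D$ steps at its natural step-size, the ES moves each coordinate by an amount of order $\sqrt\beta$. About $\sqrt\beta D$ coordinates are close enough to a wall to cross it. Selection supplies only $\beta D$ bits during this time. For small $\beta$, this is too little to control the crossings. The next proof makes this precise.

**Proposition 2 (Forgetting).** *Let $x$ be uniform in $[0,1)^D$. For every $\sigma>0$,*
$$\mathbb E\,\mu(x,\sigma)\le Ce^{-cD}.$$

**Proof:** We may assume that $D$ is large.

We may also assume $\sigma<1$. Indeed, let $l\ge0$ be least with $2^{-l/4}\sigma<1$, and split according to the first success, if any, among the first $l$ steps. Part 2 of Lemma 3 gives
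$$\mu(x,\sigma)\le(3/4)^D+\mu(x,2^{-l/4}\sigma).$$

*Constants.* Since $\varphi'\ne0$ almost everywhere, we can choose $a>0$ with $\mathbb E\,e^{-a\varphi'(x_1)^2}\le1/8$. Then choose $\gamma\in(0,1]$ with $e^{4a\gamma^2}\le2$. Markov's inequality gives
$$\mathbb P\big(G(x)\le2\gamma\sqrt D\big)\le4^{-D}.\tag{3}$$
Set
$$\beta=\Big(\frac{\kappa\gamma}{640}\Big)^2,\quad r=4\beta,\quad v=256\beta^2,\quad L=\lceil\beta D\rceil,\quad\lambda_*=\frac{\kappa\gamma}{\sqrt D},\quad\lambda=\lambda_*e^{-L/100}.$$
We define three events whose intersection has probability at least $1-Ce^{-cD}$.

*Step 1: the warm-up hardly moves the point.* If $G(x)>2\gamma\sqrt D$, let $\tau$ be as in Lemma 2. Otherwise put $\tau=0$. Let $E_1$ be the event that $G(x)>2\gamma\sqrt D$ and $\|y_\tau-x\|\le r$. Then
$$\mathbb P(E_1^c)\le4^{-D}+7\kappa\gamma e^{-L/100}/r .$$

On $E_1$ we have $\lambda\le\sigma_\tau<1$. Moreover, $\sigma_\tau$ lies in a deterministic set of at most four values. This set is $\{\sigma\}$ if $\sigma\ge\lambda$, and $\sigma2^{\mathbb Z/4}\cap[\lambda,2\lambda)$ otherwise.

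Call the steps $\tau,\dots,\tau+L-1$ the *window*. Their Gaussian vectors are independent of $x$ and of the run up to time $\tau$.

Prescribe a value of $\sigma_\tau$ and a binary word $w$ of length at most $L$, read as a list of successes and failures. These determine the corresponding step-sizes. Let $\xi_w$ be the sum, over the successes of $w$, of the prescribed step-size times that step's Gaussian vector. Then $\xi_w$ has the law of $\sqrt{V(w)}\,N$, where $V(w)$ is the sum of the squares of these step-sizes. When $w$ is the word that actually occurs,
$$y_{\tau+|w|}=y_\tau+\xi_w .$$

*Step 2: the gradient stays large.* Let $E_2$ be the event that $G(y_t)\ge\gamma\sqrt D$ for all $t$ in the window.

On $E_1\setminus E_2$, one of fewer than $4\cdot2^L$ prescriptions satisfies
$$G(x+\xi_w)\le\gamma\sqrt D+2r\le2\gamma\sqrt D.$$
For each fixed prescription, $x+\xi_w$ is uniform modulo 1. By (3),
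$$\mathbb P(E_1\setminus E_2)\le4\cdot2^L4^{-D}\le4\cdot2^{-D}.$$

*Step 3: enough variance is accepted.* Let $W$ be the actual word of the window, and let $E_3$ be the event $V(W)\ge v$. Call step $t$ *large* if $\sigma_t>\lambda_*/2$. Let $A$ be the number of large steps in the window.

Put $\Phi_t=\max\{1,\lambda_*/\sigma_t\}$. Every step satisfies $\Phi_{t+1}\le1.19\,\Phi_t$. If a step is not large and $G(y_t)\ge\gamma\sqrt D$, Lemma 1 bounds the conditional mean of $\Phi_{t+1}$ by $0.92\,\Phi_t$. Since $\Phi_\tau\le e^{L/100}$ on $E_1$, iterating gives
$$\mathbb E\big[\Phi_{\tau+L}\,0.92^{-(L-A)}1.19^{-A};\ E_1\cap E_2\big]\le e^{L/100}.$$
As $\Phi\ge1$,
$$\mathbb P(E_1\cap E_2\cap\{A\le L/10\})\le e^{L/100}\big(0.92^{0.9}1.19^{0.1}\big)^L\le e^{-L/25}.$$

Let $M$ count the successes in the window that have $\sigma_t>\lambda_*/4$. Consider the integer
$$\nu_t=\max\{0,\lceil4\log_2(2\sigma_t/\lambda_*)\rceil\}.$$
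It falls by 1 at each large failure, rises by at most 4 at each of these $M$ successes, and is otherwise unchanged. There are at most $M$ large successes, so $A\le\nu_\tau+5M$.

On $E_1$ we have $\nu_\tau\le C\ln D\le L/20$. Thus $A>L/10$ implies $M\ge L/100$, and then
$$V(W)\ge\frac{L}{100}\cdot\frac{\lambda_*^2}{16}\ge v .$$
Altogether, $E=E_1\cap E_2\cap E_3$ has probability at least $1-Ce^{-cD}$.

*Step 4: summing over words.* Fix $b$, and condition on $x$ and on the run up to time $\tau$, within $E_1$. Let $J(x)$ be the number of coordinates with $\delta(x_j)\le r$. Each of them satisfies $\delta(y_{\tau,j})\le2r=\sqrt v/2$.

Take a word $w$ of length $L$ with $V(w)\ge v$, and let $\sigma_w$ be its final step-size. By the Markov property at time $\tau+L$, the conditional probability of $E_2\cap\{W=w,\ Z\equiv b\}$ equals
$$\mathbb E\big[\mathbf 1_{E_2\cap\{W=w\}}\ \mathbb P_{y_\tau+\xi_w,\,\sigma_w}(Z\equiv b)\big].$$
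Drop the indicator and apply part 1 of Lemma 3. Since $\frac12+\frac1{2\sqrt{2\pi}}<\frac34$, the result is at most $(3/4)^{J(x)}$.

Summing over $w$ and maximizing over $b$ gives
$$\mu(x,\sigma)\le\mathbb P(E^c\mid x)+2^L(3/4)^{J(x)}.$$
Finally, $J(x)$ is binomial with parameters $D$ and $8\beta$. The last term therefore has mean $2^L(1-2\beta)^D\le2e^{-\beta D}$. □

The two propositions combine as follows. Let $x$ be uniform and put $\ell=h(\mu(x,\sigma))$. Proposition 1, the bound $G(x)\ge|\varphi'(x_1)|$ and (P2) give
$$\mathbb E(1+\ell)^2\le CD^2\ln^4(2D).$$
By (1) and Cauchy–Schwarz, $\mathbb E\ell\le(\mathbb E\mu)^{1/2}\,(\mathbb E(1+\ell)^2)^{1/2}$. Proposition 2 then yields constants $C,c>0$ such that
$$\mathbb E\,h(\mu(x,\sigma))\le\Delta_D:=Ce^{-cD}\qquad\text{for all }D\ge1,\ \sigma>0.\tag{4}$$

### 3.3 The number of restarts

We use the following result of Dubhashi and Ranjan [2]. If balls are placed in bins independently, each with its own distribution, the occupancy numbers are negatively associated. In particular, the probability that all bins of a given set are occupied is at most the product of their individual probabilities of being occupied.

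**Lemma 4.** *Consider finitely many independent runs and $K'$ targets. Run $i$ finds at most one target, and finds $z$ with probability $p_{iz}$. If $\sum_{i,z}h(p_{iz})\le\Lambda$, then all targets are found with probability at most $(1-e^{-\Lambda/K'})^{K'}$.*

**Proof:** Target $z$ is found with probability $1-e^{-\Lambda_z}$, where $\Lambda_z=\sum_ih(p_{iz})$. Apply negative association, with an extra bin for runs that find no target. Then use the concavity of $t\mapsto\ln(1-e^{-t})$. □

For one run with predictability $\mu$, the probabilities $p_z$ of finding the optima satisfy $p_z\le\mu$ and $\sum_zp_z\le1$. By (1),
$$\sum_zh(p_z)\le1+h(\mu).\tag{5}$$

**Theorem 1 (Lower bound for all restart sequences).** *For every profile there are $C,c>0$ such that, for every $D\ge1$, every even $m\ge2$ and every restart sequence,*
$$\mathbb E\,T\ \ge\ \frac{KH_K}{1+Ce^{-cD}}.$$

**Proof:** Write $\Delta=\Delta_D$ and take $\eta>\Delta$. Given $S$, each $X_i-\theta$ is uniform modulo 1. By (4) and Markov's inequality, for each $n$ the bound
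$$\sum_{i\le n}h\big(\mu(X_i-\theta,s_i)\big)\le\eta n$$
holds with probability at least $1-\Delta/\eta$.

When it holds, (5) lets us apply Lemma 4 with $\Lambda=(1+\eta)n$. Hence
$$\mathbb P(T>n)\ge\Big(1-\frac\Delta\eta\Big)\Big[1-\big(1-e^{-(1+\eta)n/K}\big)^K\Big].$$

The bracket decreases in $n$, so its sum over $n\ge0$ is at least its integral over $[0,\infty)$. This integral is the mean of the maximum of $K$ independent exponential variables of rate $(1+\eta)/K$, which is $KH_K/(1+\eta)$. Choosing $\eta=\Delta+\sqrt{\Delta(1+\Delta)}$ gives
$$\mathbb E\,T\ge\frac{KH_K}{\big(\sqrt\Delta+\sqrt{1+\Delta}\,\big)^2}.$$
By (4), the denominator is at most $1+Ce^{-cD}$ after adjusting the constants. □

**Remark 1.** The worst case over $\theta$ is at least the average. With $\epsilon=1/m$, the worst-case expected number of restarts studied in [10] is therefore $\Omega(\epsilon^{-D}\log(1/\epsilon))$, for every point sequence and every step-size schedule.

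Aborting runs, as the "murder" operator of [10] does, can save evaluations. It only removes outcomes, so it cannot reduce $T$.

**Remark 2.** Evenness of $m$ is used only to obtain $p_z\le\mu$. Suppose instead that the runs take place in $\mathbb R^D$ and the targets are the $m^D$ optima in $[0,m)^D$. Then $p_z\le\mu$ always holds, and Theorem 1 is valid for every integer $m\geq 1$.

Actual runs stop at finite precision. In high dimension, the lower bound survives this.

**Corollary 1 (Finite precision).** *Stop each run as soon as it comes within distance $d<1/2$ of an optimum, and count that optimum as found. Fix a profile and $\eta\in(0,1)$. Let $D\to\infty$ with $m$ even and $\ln\ln K=o(D)$. Then, uniformly in $d$ and in the restart sequence,*
$$\mathbb P\big(T\le(1-\eta)K\ln K\big)\to0 .$$

**Proof:** Redefine $Z$ as the first lattice point that the unstopped run approaches within distance $d$, and redefine $\mu$ accordingly. Lemma 3 uses only symmetry, so it remains valid.

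Proposition 2 also remains valid. Starting points with $G(x)\le2\gamma\sqrt D$ contribute at most $4^{-D}$. For the others, the proof applies the Markov property to $Z$ only when all earlier positions satisfy $G\ge\gamma\sqrt D>1$. Such positions are farther than $1/2$ from the lattice, so $Z$ has not yet been determined.

Let $n=\lfloor(1-\eta)K\ln K\rfloor$, and call a run *exceptional* if its predictability exceeds $1/D$. The expected number of exceptional runs among the first $n$ is at most $CnDe^{-cD}=o(K)$. With probability tending to one, there are $o(K)$ of them.

Condition on such a pair $(S,\theta)$ and on the outcomes of the exceptional runs. The other runs must find $K'=(1-o(1))K$ optima. By (5), Lemma 4 applies with $\Lambda=n(1+h(1/D))$. It bounds the probability of finding them all by $\exp(-K^{\eta-o(1)})$. □

## 4 Matching Results on the Grid Function

Throughout this section, $f$ is the grid function. We also consider the **capped ES**, in which a success sets $\sigma_{t+1}=\min\{2\sigma_t,\sigma_0\}$. Unless stated otherwise, the ES is uncapped. In both versions, $\rho_t=\operatorname{dist}(y_t,\mathbb Z^D)$ is nonincreasing.

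### 4.1 Random restarts are almost optimal

**Lemma 5 (Convergence).** *If $\rho_0\le1/100$, both versions converge almost surely to an optimum, and $\mathbb E\sum_t\sigma_t\le C_D(\rho_0+\sigma_0)$. The uncapped version converges almost surely to an optimum from every state.*

**Proof:** Suppose first that $\rho_0\le1/100$. There are two cases at each step.

- If $\sigma_t\ge100\rho_t$, a success requires the first coordinate of the offspring to lie within $\rho_t$ of an integer. Its density modulo 1 is at most $1+1/\sigma_t$, so this has probability at most $0.04$. The conditional mean of $\sigma_{t+1}$ is then at most $0.9\,\sigma_t$.
- If $\sigma_t<100\rho_t$, let $e$ be the unit vector towards the nearest optimum. With probability $c_D>0$ we have $\|N-e/200\|\le1/400$. In that event $\rho_{t+1}\le\rho_t-\sigma_t/400$.

In both cases, the nonnegative quantity $\sigma_t+440\rho_t/c_D$ has drift at most $-0.1\,\sigma_t$. This proves the bound on $\mathbb E\sum_t\sigma_t$. It follows that $\sigma_t\to0$ and that the path has finite length, almost surely.

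If $\lim\rho_t>0$, then eventually Lemma 1 applies at every step and the cap is inactive. By the strong law for bounded martingale differences, the lower limit of the success frequency is at least $0.4>1/5$. This forces $\sigma_t\to\infty$, a contradiction.

Now consider the uncapped ES at any state with $\rho_t>1/100$. Apply Lemma 2 with $r=G(y_t)/4$ and $\lambda=1/(16000D)$. With probability at least $1/2$, the warm-up ends with a step-size of at least $\lambda$.

The next offspring then has a density modulo 1 bounded below in terms of $D$ alone. It lands within $1/100$ of the lattice with probability at least $c_D$. Repeating this trial shows that $\rho_t\le1/100$ eventually, almost surely. □

**Corollary 2 (Largest possible speed-up).** *On the grid function with $m$ even, independent uniform starting points and any deterministic initial step-sizes give $\mathbb E\,T=KH_K$. No restart sequence improves on this by more than a factor $1+Ce^{-cD}$, where $C,c>0$ are absolute constants.*

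**Proof:** By Lemma 5, every run finds an optimum. By translation invariance, these optima are independent and uniformly distributed. This is the coupon collector's problem, whose mean is $KH_K$. The second claim is Theorem 1. □

### 4.2 The exact gain of quasi-random points

For $s>0$, define
$$I(s)=\int_{\mathbb R^D}h\big(\mathbb P_{x,s}(Z=0)\big)\,dx .$$

**Theorem 2 (Optimal constant).** *On the grid function, $1<I(s)\le1+\Delta_D$. Fix $D$, $s$ and $\eta\in(0,1)$. Start every run with step-size $s$, and let $m\to\infty$ through even integers.*

1. *For any $n\le(1-\eta)K\ln K/I(s)$ starting points, there is a shift $\theta$ for which all optima are found with probability $o(1)$.*
2. *If $n\ge(1+\eta)K\ln K/I(s)$, the first $n$ points of any scrambled Halton sequence find all optima with probability $1-o(1)$, uniformly in $\theta$.*

**Proof:** By translation invariance,
$$I(s)=\int_{[0,1)^D}\sum_{z\in\mathbb Z^D}h\big(\mathbb P_{x,s}(Z=z)\big)\,dx .$$
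The probabilities sum to 1 by Lemma 5, and $h(p)>p$ for $p>0$. Hence $I(s)>1$. The argument for (5), together with (4), gives $I(s)\le1+\Delta_D$.

*Part 1.* Define $I_m(s)$ by the same formula, with $Z$ and $z$ taken modulo $m$. Represent residues in $(-m/2,m/2]^D$. The law of $Z\bmod m$ then converges in $\ell^1$ to the law of $Z$.

For almost every $x$ we have $\mu(x,s)<1$. All the probabilities involved lie in $[0,\mu(x,s)]$, where $h$ is Lipschitz, so the integrands converge. They are dominated by $1+h(\mu(x,s))$. Hence $I_m(s)\to I(s)$.

For any $n$ starting points, the mean over $\theta$ of $\sum_{i,z}h(p_{iz})$ is $nI_m(s)$. Choose $\theta$ for which the sum is at most its mean. Lemma 4 bounds the probability of finding all optima by $\exp(-K^{\eta-o(1)})$.

*Part 2.* Put $p(x)=\mathbb P_{x,s}(Z=0)$ and $a_t=2^{-t/4}s$. For $x\notin\mathbb Z^D$, splitting at the first success gives
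$$p(x)=\sum_{t\ge0}\ \prod_{l<t}\mathbb P\big(f(x+a_lN)\ge f(x)\big)\int_{\{f(u)<f(x)\}}\frac{e^{-\|u-x\|^2/(2a_t^2)}}{(2\pi a_t^2)^{D/2}}\ \mathbb P_{u,2a_t}(Z=0)\,du .$$
Each term is continuous in $x$, because $f$ is continuous and its level sets are null. Thus $p$ is lower semicontinuous off the lattice.

Let $h_\zeta(x)=\inf\{h(p(u)):\|u-x\|_\infty\le\zeta\}$. As $\zeta\downarrow0$, this increases to $h(p(x))$ almost everywhere. We can therefore fix $R$ and $\zeta\le1$ such that
$$\int_{[-R,R]^D}h_\zeta\ \ge\ \frac{1+\eta/2}{1+\eta}\,I(s).$$

Use the partition in (H). Each box has volume $K/n_0$ and contains at least $\lfloor n/n_0\rfloor=(1-o(1))n/n_0$ starting points.

Fix an optimum $\theta+z$ and extend the partition periodically to $\mathbb R^D$. For large $m$, the boxes meeting $\theta+z+[-R,R]^D$ are distinct modulo $m$. For a start in such a box, $h(p_{iz})$ is at least the mean of $h_\zeta(\cdot-\theta-z)$ over the box. Summing gives
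$$\sum_{i\le n}h(p_{iz})\ge(1-o(1))\frac nK\int_{[-R,R]^D}h_\zeta\ \ge\ (1+\eta/2-o(1))\ln K .$$
Each optimum is thus missed with probability at most $K^{-1-\eta/2+o(1)}$. A union bound finishes the proof. □

### 4.3 Capping the step-size restores the saving

A small initial step-size does not help because the one-fifth rule soon increases it again. A cap prevents this.

**Proposition 3.** *Fix $D$ and a positive schedule $\varsigma_i=o(i^{-1/D}/\sqrt{\ln i})$, independent of $m$. On the grid function, run the capped ES from scrambled Halton points with $s_i=m\varsigma_i$. For a suitable $C_D$, all optima are found within $C_DK$ runs with probability tending to one as $m\to\infty$, uniformly in $\theta$.*

Here $\varsigma_i$ is the step-size in the units of the unit cube. The quadratically decreasing schedule of [10] satisfies the assumption in every dimension.

**Proof:** Apply (H) with $\zeta=1/(100\sqrt D)$, so that $K\le n_0\le C_DK$. Every optimum is within $1/100$ of some $X_i$ with $n_0<i\le2n_0$. Uniformly over these indices, $s_i=o(1/\sqrt{\ln K})$.

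By Lemma 5, that run converges to an optimum. Since $\rho_t\le1/100$ throughout, reaching a different optimum requires a mutation of length at least $1/2$. From $\mathbb E\,e^{\|N\|^2/4}=2^{D/2}$ we obtain
$$\mathbb P(\sigma\|N\|\ge\tfrac12)\le2^{D/2}e^{-1/(16\sigma^2)}\le C_D\,\sigma\,e^{-1/(20\sigma^2)} .$$

The cap ensures $\sigma_t\le s_i$. The probability that such a mutation ever occurs is therefore at most
$$C_D\,e^{-1/(20s_i^2)}\ \mathbb E\sum_t\sigma_t=o(1/K).$$
A union bound over the optima concludes the proof. □

## 5 Conclusion

On the shifted periodic grid, the (1+1)-ES of [10] gains only a bounded factor from any restart sequence chosen in advance. This factor tends to 1 exponentially fast with the dimension. For a fixed initial step-size $s$, the asymptotic gain is exactly $I(s)$, and Halton points attain it. The logarithmic gain returns when a suitable decreasing schedule caps the step-size throughout each run.

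The experiments of [10] agree qualitatively with this picture. In dimension 1, the reported overhead of random restarts is 25%, 46%, 67% and 61% for 5, 50, 500 and 1000 optima, so it appears to level off. With five optima per axis, another of their experiments gives 74%, 37% and 32% in dimensions 1, 2 and 3, although the number of optima grows. Those figures count evaluations at finite precision in a box, and our theorems do not predict them.

The analysis has several limitations.

- The constant $c$ obtained here is very small, and we have not tried to optimize it.
- We count restarts rather than evaluations. A cap can make individual runs much longer.
- Corollary 1 needs some restriction on $K$. For fixed $D$ and $d$, the first $O(K)$ Halton points already lie within $d$ of every optimum.
- We treat only the factors $2$ and $2^{-1/4}$. Rules whose factors tend to 1 with the dimension would need a different warm-up estimate.
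- Starting points may not depend on earlier results. This is necessary on a shifted lattice, where one optimum reveals all the others. Whether a comparable bound holds for adaptive restarts on irregular landscapes remains open.
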